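\documentclass[12pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\let\scr\mathscr
\newcommand\UU{\mathbb{U}}
\newcommand\RR{\mathbb{R}}
\newcommand\1{\mathbf{1}}
\newcommand\Pb{\mathbf{P}}
\newcommand\Ex{\mathbf{E}}
\newcommand\dd{{\rm d}}

\begin{document}
\title{Poisson Versus Self-correcting:\\ Limit Powers Without Change of Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dachian and Kutoyants found the limit sizes and powers of three tests of a
Poisson process against close self-correcting alternatives. We give short
proofs of their theorems under the same regularity condition. For the score
function test it is enough to apply Dynkin's formula to two explicit
functions. The likelihood ratio and Wald tests need a third function and an
inequality which holds on every trajectory. Neither functional limit theorems
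nor Le Cam's lemmas are used.
\end{abstract}

\section{Introduction}

A self-correcting point process, in the sense of Isham and Westcott \cite{IW},
speeds up when the number $X_t$ of its events falls behind a linear trend and
slows down when this number runs ahead. The processes considered here have
intensity
$$
S_*\,\psi\bigl(\vartheta\,[S_*t-X_{t-}]\bigr),\qquad 0\leq t\leq T,
$$
where $S_*>0$ and $\psi$ are known and $\psi(0)=1$. The parameter
$\vartheta\geq0$ measures the strength of the correction, and $\vartheta=0$
gives the Poisson process.

\bigskip
\noindent
{\bf Example 1.} The choice $\psi(x)=e^x$ leads to the stress-release model of
earthquake sequences (Ogata and Vere-Jones \cite{OV}).

\bigskip

We are interested in testing $\vartheta=0$ against alternatives of order $1/T$
as $T\to\infty$. For the exponential model the local powers were studied in
\cite{OV} and by Luschgy \cite{Lus}. Dachian and Kutoyants \cite{DK}, whose
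account of these works we follow, treated every positive $\psi$ which is
continuously differentiable at zero with $\dot\psi(0)>0$. They expressed the
limit powers of the {\sl score function test}, the {\sl likelihood ratio test}
and the {\sl Wald test} through an Ornstein-Uhlenbeck process. The same limits
occur for nearly unstable autoregressions (Chan and Wei \cite{CW}, Phillips
\cite{Ph}). The method of \cite{DK} is to establish local asymptotic
quadraticity under the hypothesis and then to reach the alternative by Le Cam's
Third Lemma.

Theorems 1--3 below are Theorems 1--3 of \cite{DK}; our contribution is their
proofs. These rest on two observations. First, the score is a function of $X_T$
alone, and the limit law of the normalized $X_T$ can be computed in a few lines
under the hypothesis and the alternative at once. Second, the stochastic
integral in the remainder of the log-likelihood is bounded, trajectory by
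trajectory, in terms of the Lipschitz constant of its integrand. Uniformity in
the parameter is then automatic.

The devices themselves are classical. Formula \eqref{dyn} is a form of Dynkin's
formula \cite{Dy}. Solutions of the limit backward equation were used to prove
limit theorems already in Khinchin's book \cite{Kh}. The computation of
quadratic functionals by an ordinary differential equation goes back to Cameron
and Martin \cite{CM}. Removing a stochastic integral with the help of a
primitive is familiar from pathwise calculus (F\"ollmer \cite{Fo}) and from the
statistics of diffusions \cite{Ku}; for a linear integrand it is done in
\cite{DK}. The passage from a nearly quadratic log-likelihood to its maximizer
is also standard (see, e.g., Geyer \cite{Ge}). The earlier proofs are compared
with ours in Section~4.

\section{Score Function Test}

Throughout the paper $\psi$ satisfies the assumption of \cite{DK}.

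\bigskip
{\bf Condition ${\cal A}$.} {\sl We have $\psi>0$ on $\RR$ and $\psi(0)=1$. The
derivative $\dot\psi$ exists near $0$, is continuous at $0$, and
$\dot\psi(0)>0$.}
\bigskip

Put $\gamma=S_*\dot\psi(0)$, and let $\Pb_u$ be the law of the observations
$X^T=\{X_t,\,0\leq t\leq T\}$ when $\vartheta=u/(\gamma T)$. We test
$$
{\scr H}_0:\ u=0\qquad\hbox{against}\qquad{\scr H}_1:\ u>0 .
$$
The power of a test $\phi_T$ is $\beta_T(u,\phi_T)=\Ex_u\phi_T$. For
$\varepsilon\in(0,1)$ we write $\phi_T\in{\scr K}_\varepsilon$ if
$\beta_T(0,\phi_T)\to\varepsilon$. Limits are taken as $T\to\infty$.

It is convenient to use the notation
\begin{gather*}
n=S_*T,\qquad \Psi(x)=\psi\bigl(x/\dot\psi(0)\bigr),\qquad
Y_T(s)=\frac{X_{sT}-ns}{\sqrt n},\quad 0\leq s\leq1,\\
M_T=\sup_{0\leq s\leq1}|Y_T(s)|,\qquad J_T=\int_0^1Y_T(s)^2\,\dd s .
\end{gather*}
Thus $\Psi(x)=1+x+o(x)$ as $x\to0$. Under $\Pb_u$ the process $Y_T$ starts at
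$0$, decreases with speed $\sqrt n$, and jumps from $y$ to $y+n^{-1/2}$ with
intensity $n\Psi(-uy/\sqrt n)$.

The score statistic of \cite{DK} is
\begin{equation}
\label{score}
\Delta_T=-\int_0^1Y_T(s-)\,\dd Y_T(s)
=\frac12\left(1-Y_T(1)^2+\frac{Y_T(1)}{\sqrt n}\right).
\end{equation}
The second equality is integration by parts, since the squared jumps of $Y_T$
add up to $X_T/n=1+Y_T(1)/\sqrt n$. Let $\zeta\sim{\cal N}(0,1)$, define $z_a$
by $\Pb\{\zeta>z_a\}=a$, and set
$$
a_\varepsilon=\frac{1-z_{(1-\varepsilon)/2}^2}{2},\qquad
h(u)=\sqrt{\frac{2u}{1-e^{-2u}}},\qquad h(0)=1 .
$$

\begin{theorem}
\label{T1}
Under Condition ${\cal A}$ the test $\phi_T^*=\1_{\{\Delta_T>a_\varepsilon\}}$
is in ${\scr K}_\varepsilon$, and for every $u_*>0$
\begin{equation}
\label{pow}
\beta_T(u_*,\phi_T^*)\longrightarrow
\Pb\left\{|\zeta|\leq h(u_*)\,z_{(1-\varepsilon)/2}\right\}.
\end{equation}
\end{theorem}

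\noindent
{\bf Proof.} Fix $u\geq0$. For a smooth complex function $f(s,y)$ on
$[0,1]\times\RR$ put
$$
Gf=f_s-uy\,f_y+\tfrac12 f_{yy},
$$
where the subscripts denote partial derivatives. The next lemma is needed here
with $\mu=0$ only; positive $\mu$ will serve in Section~3.

\begin{lemma}
\label{L1}
{\rm (a)} For every $R>0$ we have $\limsup\Pb_u\{M_T>R\}\leq R^{-2}$.

\noindent
{\rm (b)} If $\mu\geq0$, $|f|\leq1$ and $Gf=\mu y^2f$, then
$$
\Ex_u\left[e^{-\mu J_T}f\bigl(1,Y_T(1)\bigr)\right]\longrightarrow f(0,0).
$$
\end{lemma}

\noindent
{\bf Proof.} Let $\tau=\inf\{s:|Y_T(s)|>R\}\wedge1$ and
$D(s)=\exp\{-\mu\int_0^sY_T(t)^2\,\dd t\}$. For any smooth $f$, split the
increment of $D(s)f(s,Y_T(s))$ on $[0,\tau]$ into its continuous part and its
jumps. By the definition of intensity,
\begin{equation}
\label{dyn}
\Ex_u\bigl[D(\tau)f(\tau,Y_T(\tau))\bigr]=f(0,0)+
\Ex_u\int_0^\tau D(s)\,(G_nf-\mu y^2f)(s,Y_T(s))\,\dd s,
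\end{equation}
where
$$
G_nf=f_s-\sqrt n\,f_y+
n\Psi\Bigl(-\frac{uy}{\sqrt n}\Bigr)
\Bigl[f\Bigl(s,y+\frac1{\sqrt n}\Bigr)-f(s,y)\Bigr].
$$
All terms are integrable for large $T$, because $|Y_T|\leq R$ before $\tau$, so
that the intensity is bounded there. Uniformly in $0\leq s\leq1$ and
$|y|\leq R$,
\begin{align*}
G_nf&=f_s-\sqrt n\,f_y+\bigl(n-uy\sqrt n+o(\sqrt n)\bigr)
\Bigl(\frac{f_y}{\sqrt n}+\frac{f_{yy}}{2n}+o\Bigl(\frac1n\Bigr)\Bigr)\\
&=Gf+o(1).
\end{align*}

(a) Take $\mu=0$ and $f=y^2$, so that $Gf=1-2uy^2\leq1$. On $\{M_T>R\}$ we have
$|Y_T(\tau)|\geq R$. Hence \eqref{dyn} gives $R^2\,\Pb_u\{M_T>R\}\leq1+o(1)$.

(b) Now the right-hand side of \eqref{dyn} is $f(0,0)+o(1)$. Since $|Df|\leq1$,
and $\tau=1$ on $\{M_T\leq R\}$, replacing $\tau$ by $1$ changes the left-hand
side by at most $2\,\Pb_u\{M_T>R\}$. Let $T\to\infty$, use (a), and let
$R\to\infty$. Lemma~\ref{L1} is proved.

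\bigskip

For $\lambda\in\RR$ take
$$
f(s,y)=\exp\left\{iq(s)\,y-\frac12\int_s^1q(t)^2\,\dd t\right\},\qquad
q(s)=\lambda e^{-u(1-s)} .
$$
Then $|f|\leq1$ and $Gf=i(q'-uq)\,yf=0$. Part (b) yields
$$
\Ex_u\,e^{i\lambda Y_T(1)}\longrightarrow f(0,0)=e^{-\lambda^2/(2h(u)^2)},
$$
that is, $Y_T(1)\Rightarrow\zeta/h(u)$. By \eqref{score},
$\Delta_T\Rightarrow\frac12\bigl(1-\zeta^2/h(u)^2\bigr)$. This limit has a
continuous distribution, so \eqref{pow} holds for every $u_*\geq0$. At $u_*=0$
its right-hand side equals $\varepsilon$. Theorem~\ref{T1} is proved.

\section{The Likelihood Ratio Test and the Wald Test}

In our notation the log-likelihood ratio of $\Pb_u$ with respect to $\Pb_0$ is
\begin{align}
\nonumber
l_T(u)={}&\sqrt n\int_0^1\ln\Psi\Bigl(-\frac{uY_T(s-)}{\sqrt n}\Bigr)\,\dd Y_T(s)\\
&-n\int_0^1(\Psi-1-\ln\Psi)\Bigl(-\frac{uY_T(s)}{\sqrt n}\Bigr)\,\dd s .
\label{lik}
\end{align}
As in \cite{DK}, it is maximized over the growing set $\UU_T=[0,K_T)$, where
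$K_T=\sqrt n/\ln T$. From now on $u$ is the argument of the likelihood and
$u_*\geq0$ is the true value.

Let $W$ be a standard Wiener process and let $Y$ be the Ornstein-Uhlenbeck
process
$$
\dd Y(s)=-u_*Y(s)\,\dd s+\dd W(s),\qquad Y(0)=0,\qquad 0\leq s\leq1 .
$$
In particular $Y=W$ when $u_*=0$. The limits are described by the functionals
\begin{gather*}
\Delta(Y)=\frac{1-Y(1)^2}{2},\qquad J(Y)=\int_0^1Y(s)^2\,\dd s,\\
\Lambda(Y)=\frac{\Delta(Y)}{\sqrt{2J(Y)}},\qquad
\Gamma(Y)=\frac{\Delta(Y)}{J(Y)},
\end{gather*}
and the thresholds $b_\varepsilon$, $c_\varepsilon$ solve
\begin{equation}
\label{thr}
\Pb\{\Lambda(W)>b_\varepsilon\}=\varepsilon,\qquad
\Pb\{\Gamma(W)>c_\varepsilon\}=\varepsilon .
\end{equation}
Both are positive whenever $\varepsilon<\Pb\{|\zeta|<1\}\approx0.68$. The sign
conditions in the next two theorems are tacit in \cite{DK}. They exclude only
the cases in which the assertions are false (Remark~1).

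\begin{theorem}
\label{T2}
Let Condition ${\cal A}$ hold and $b_\varepsilon\geq0$. Then the likelihood
ratio test $\bar\phi_T$, which rejects ${\scr H}_0$ when
$\sup_{u\in\UU_T}l_T(u)>b_\varepsilon^2$, is in ${\scr K}_\varepsilon$, and for
every $u_*>0$
$$
\beta_T(u_*,\bar\phi_T)\longrightarrow\Pb\{\Lambda(Y)>b_\varepsilon\}.
$$
\end{theorem}

\noindent
{\bf Proof.} We compare $l_T$ with the parabola
$$
Q_T(u)=u\Delta_T-\frac{u^2}{2}J_T ,
$$
and begin with the limit of its coefficients.

\begin{lemma}
\label{L2}
For every $u_*\geq0$ we have $(\Delta_T,J_T)\Rightarrow(\Delta(Y),J(Y))$ under
$\Pb_{u_*}$. Moreover, $J(Y)>0$ a.s., and the laws of $\Lambda(Y)$ and
$\Gamma(Y)$ have no atoms in $[0,\infty)$.
\end{lemma}

\noindent
{\bf Proof.} Fix $\lambda\in\RR$ and $\mu>0$, and take $u=u_*$ in $G$. Comparing
the coefficients of $y^2$, $y$ and $1$, we see that
$$
f(s,y)=\exp\left\{-\frac{p(s)}2\,y^2+iq(s)\,y
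-\frac12\int_s^1\bigl(p(t)+q(t)^2\bigr)\dd t\right\}
$$
satisfies $Gf=\mu y^2f$ if $p'=p^2+2u_*p-2\mu$ and $q'=(u_*+p)\,q$. With
$\kappa=\sqrt{u_*^2+2\mu}$, these equations are solved by
$$
p(s)=\frac{2\mu\tanh(\kappa(1-s))}{\kappa+u_*\tanh(\kappa(1-s))},\qquad
q(s)=\lambda\exp\left\{-\int_s^1\bigl(u_*+p(t)\bigr)\dd t\right\}.
$$
Then $f(1,y)=e^{i\lambda y}$, and $|f|\leq1$ because $p\geq0$. By It\^o's
formula the bounded process $f(s,Y(s))\exp\{-\mu\int_0^sY(t)^2\dd t\}$ is a
martingale. Together with Lemma~\ref{L1}(b) this gives
$$
\Ex_{u_*}e^{i\lambda Y_T(1)-\mu J_T}\longrightarrow f(0,0)
=\Ex\,e^{i\lambda Y(1)-\mu J(Y)} .
$$
The pairs $(Y_T(1),J_T)$ are tight as $T\to\infty$ by Lemma~\ref{L1}(a), and a
law on $\RR\times[0,\infty)$ is determined by its Fourier-Laplace transform.
Hence $(Y_T(1),J_T)\Rightarrow(Y(1),J(Y))$, and \eqref{score} gives the first
assertion.

Next write $Y(s)=W(1)\,m(s)+\widetilde Y(s)$, where
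$m(s)=\Ex\,Y(s)W(1)=\int_0^se^{-u_*t}\dd t$. The Gaussian process
$\widetilde Y$ is independent of $W(1)$. Given $\widetilde Y$, the quantities
$\Delta=\Delta(Y)$ and $J=J(Y)$ are quadratic polynomials in $W(1)$, with
negative and positive leading coefficients respectively. So for $c\geq0$ the
polynomials $J$, $\Delta^2-2c^2J$ and $\Delta-cJ$ are not identically zero, and
each of them vanishes with probability $0$. Lemma~\ref{L2} is proved.

\bigskip

For $\rho>0$ so small that $\Psi$ is differentiable on $[-\rho,\rho]$, put
$$
\omega(\rho)=\sup_{0<|x|\leq\rho}\max\left\{
\bigl|(\ln\Psi)'(x)-1\bigr|,\
\left|\frac{\Psi(x)-1-\ln\Psi(x)}{x^2/2}-1\right|\right\}.
$$
By Condition ${\cal A}$, $\omega(\rho)\to0$ as $\rho\to0$. The following
estimate involves no probability.

\begin{lemma}
\label{L3}
For every trajectory and every $u\geq0$ with $uM_T\leq\rho\sqrt n$,
$$
|l_T(u)-Q_T(u)|\leq\frac{\omega(\rho)}2
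\left[u\Bigl(Y_T(1)^2+\frac{X_T}n\Bigr)+u^2J_T\right].
$$
\end{lemma}

\noindent
{\bf Proof.} Write $\omega=\omega(\rho)$. The second line of \eqref{lik} differs
from $-u^2J_T/2$ by at most $\omega u^2J_T/2$. The first line equals
$u\Delta_T+\int_0^1g(Y_T(s-))\,\dd Y_T(s)$, where
$$
g(y)=\sqrt n\,\ln\Psi\Bigl(-\frac{uy}{\sqrt n}\Bigr)+uy .
$$
We have $g(0)=0$ and $|g'|\leq u\omega$ on $[-M_T,M_T]$. Let $y_j$ be the
position of $Y_T$ just before its $j$-th jump. Following a primitive of $g$
along the trajectory, we obtain
$$
\int_0^1g(Y_T(s-))\,\dd Y_T(s)=\int_0^{Y_T(1)}g(y)\,\dd y
-\sum_{j=1}^{X_T}\int_{y_j}^{y_j+n^{-1/2}}\bigl[g(y)-g(y_j)\bigr]\dd y .
$$
In absolute value the first term on the right is at most $u\omega Y_T(1)^2/2$,
and each of the $X_T$ summands is at most $u\omega/(2n)$. Lemma~\ref{L3} is
proved.

\bigskip

Take $\rho_T=(\ln T)^{-1/2}$ and
$\eta_T=\omega(\rho_T)\bigl(Y_T(1)^2+X_T/n+J_T\bigr)$. By Lemma~\ref{L1}(a),
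$\eta_T\to0$ in $\Pb_{u_*}$-probability. Write $x^+=\max(x,0)$. By
Lemmas~\ref{L1}(a) and~\ref{L2}, the event
\begin{equation}
\label{good}
M_T\leq\sqrt{\ln T},\qquad J_T>\eta_T,\qquad
v_T:=\frac{2(\Delta_T+\eta_T)^+}{J_T-\eta_T}<K_T
\end{equation}
has probability tending to $1$, and $v_T$ is bounded in probability. We argue on
this event. There Lemma~\ref{L3} gives, for all $u\in\UU_T$ simultaneously,
\begin{equation}
\label{sand}
u(\Delta_T-\eta_T)-\frac{u^2}2(J_T+\eta_T)\leq l_T(u)\leq
u(\Delta_T+\eta_T)-\frac{u^2}2(J_T-\eta_T).
\end{equation}

If $B>0$, the maximum of $uA-u^2B/2$ over $u\geq0$ is $(A^+)^2/(2B)$ and is
attained at $A^+/B$. For both parabolas in \eqref{sand} this point lies in
$[0,v_T]\subset\UU_T$. Hence for any $b\geq0$
$$
\left\{\frac{\Delta_T-\eta_T}{\sqrt{2(J_T+\eta_T)}}>b\right\}\subset
\left\{\sup_{u\in\UU_T}l_T(u)>b^2\right\}\subset
\left\{\frac{\Delta_T+\eta_T}{\sqrt{2(J_T-\eta_T)}}>b\right\}.
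$$
By Lemma~\ref{L2} both fractions converge in law to $\Lambda(Y)$, which has no
atom at $b$. Therefore, for all $u_*\geq0$,
\begin{equation}
\label{lr}
\Pb_{u_*}\left\{\sup_{u\in\UU_T}l_T(u)>b^2\right\}\longrightarrow
\Pb\{\Lambda(Y)>b\}.
\end{equation}
Take $b=b_\varepsilon$. For $u_*=0$ the limit is $\varepsilon$ by \eqref{thr}.
Theorem~\ref{T2} is proved.

\bigskip

We turn to the Wald test. Let $\hat u_T=\gamma T\hat\vartheta_T$ be the
normalized maximum likelihood estimator, that is, any measurable choice of a
maximizer of $l_T$ on $\UU_T$. When there is no maximizer, $\hat u_T$ may be any
point of $\UU_T$.

\begin{theorem}
\label{T3}
Let Condition ${\cal A}$ hold and $c_\varepsilon>0$. Then the test
$\hat\phi_T=\1_{\{\hat u_T\geq c_\varepsilon\}}$ is in ${\scr K}_\varepsilon$,
and for every $u_*>0$
$$
\beta_T(u_*,\hat\phi_T)\longrightarrow\Pb\{\Gamma(Y)>c_\varepsilon\}.
$$
\end{theorem}

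\noindent
{\bf Proof.} Let $u_*\geq0$. On the event \eqref{good} the function $l_T$ is
continuous on $\UU_T$, and \eqref{sand} shows that $l_T(u)<0=l_T(0)$ for
$u>v_T$. So a maximizer exists and $\hat u_T\leq v_T$. The maximizer
$\tilde u_T=\Delta_T^+/J_T$ of $Q_T$ on $[0,\infty)$ is also at most $v_T$.
Since $Q_T'(\tilde u_T)(\hat u_T-\tilde u_T)\leq0$ and
$l_T(\hat u_T)\geq l_T(\tilde u_T)$, we get from \eqref{sand}
$$
\frac{J_T}2\,(\hat u_T-\tilde u_T)^2\leq Q_T(\tilde u_T)-Q_T(\hat u_T)
\leq\eta_T\,(2v_T+v_T^2).
$$
The right-hand side tends to $0$ in probability, so
$\hat u_T\Rightarrow\Gamma(Y)^+$ by Lemma~\ref{L2}. As $c_\varepsilon>0$ is not
an atom of this limit,
$\Pb_{u_*}\{\hat u_T\geq c_\varepsilon\}\to\Pb\{\Gamma(Y)>c_\varepsilon\}$. For
$u_*=0$ this equals $\varepsilon$. Theorem~\ref{T3} is proved.

\section{Comparison of the Proofs}

The proof of Theorem~\ref{T1} in \cite{DK} has four stages. The joint limit of
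$(\Delta_T,J_T)$ under ${\scr H}_0$ comes from a theorem of Gikhman and Skorohod
on integral functionals. The remainders of the log-likelihood are estimated with
the inequalities of Lenglart and Doob. The limit is recognized as the likelihood
ratio of an Ornstein-Uhlenbeck process. Finally, Le Cam's Third Lemma carries
the result to the alternative. None of these stages occurs in Section~2, which
uses the definition of intensity, Taylor's formula and L\'evy's continuity
theorem on the line.

The argument closest to ours is a second one, outlined inside the same proof in
\cite{DK}. It also works under the alternative, and derives the convergence of
the whole process $Y_T$ to $Y$ from the functional central limit theorem for
martingales. To complete it one must bound $M_T$, check the hypotheses of that
theorem and pass to the limit in an integral equation. One could also invoke a
general diffusion approximation theorem, such as \cite[Chapter~7,
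Theorem~4.1]{EK}. Both routes rest on weak convergence in the Skorohod space. In
Section~2 the identity which bounds $M_T$ also gives the limit law, and no
convergence of processes is needed.

Theorems~\ref{T2} and~\ref{T3} require control of the remainder for all
$u\in\UU_T$ at once. Lenglart's inequality, as applied in \cite{DK}, treats one
value of $u$ at a time, so the supremum calls for a further argument.
Lemma~\ref{L3} replaces both steps. Being deterministic, it holds under the
alternative as well, and so contiguity is not needed for these tests either.

\section{Discussion}

\noindent
{\bf Remark 1.} The sign conditions cannot be dropped. If $c_\varepsilon\leq0$,
the Wald test always rejects, since $\hat u_T\geq0$. If $b_\varepsilon<0$, then
by \eqref{lr} the size of $\bar\phi_T$ tends to
$$
\Pb\{\Lambda(W)>|b_\varepsilon|\}
=\varepsilon-\Pb\{|\Lambda(W)|<|b_\varepsilon|\}<\varepsilon .
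$$
The last inequality is strict because, given the process $\widetilde Y$ of
Lemma~\ref{L2}, $\Lambda(W)$ is a function of $W(1)$ which is continuous and
equal to zero at $W(1)=1$.

\bigskip
\noindent
{\bf Remark 2.} The local asymptotic quadraticity obtained in \cite{DK} follows
from \eqref{sand} and Lemma~\ref{L2} with $u_*=0$. Under ${\scr H}_0$ the
difference $l_T-Q_T$ tends to zero in probability uniformly on compact subsets
of $[0,\infty)$, and
$$
l_T(u)\Longrightarrow-u\int_0^1W(s)\,\dd W(s)-\frac{u^2}2\int_0^1W(s)^2\,\dd s .
$$

\bigskip
\noindent
{\bf Remark 3.} Section~2 uses only the expansion $\Psi(x)=1+x+o(x)$. Hence
Theorem~\ref{T1} remains true when the continuous differentiability in
Condition~${\cal A}$ is replaced by differentiability at the single point $0$.
In Theorems~\ref{T2} and~\ref{T3} one may take any $K_T\to\infty$ with
$K_T=o(\sqrt T)$. It suffices to put $\rho_T=(K_T/\sqrt n)^{1/2}$ and to replace
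the first inequality of \eqref{good} by $M_T\leq1/\rho_T$.

\begin{thebibliography}{99}

\bibitem{CM} Cameron, R.H. and Martin, W.T. (1945) Evaluation of various Wiener
integrals by use of certain Sturm-Liouville differential equations. {\sl Bull.
Amer. Math. Soc.}, 51, 73--90.

\bibitem{CW} Chan, N.H. and Wei, C.Z. (1987) Asymptotic inference for nearly
nonstationary AR(1) processes. {\sl Ann. Statist.}, 15, 1050--1063.

\bibitem{DK} Dachian, S. and Kutoyants, Yu.A. (2006) Hypotheses testing: Poisson
versus self-correcting. arXiv:math/0610961.

\bibitem{Dy} Dynkin, E.B. (1965) {\sl Markov Processes.} Springer, Berlin.

\bibitem{EK} Ethier, S.N. and Kurtz, T.G. (1986) {\sl Markov Processes:
Characterization and Convergence.} Wiley, New York.

\bibitem{Fo} F\"ollmer, H. (1981) Calcul d'It\^o sans probabilit\'es. {\sl
S\'eminaire de Probabilit\'es XV}, Lecture Notes in Math. 850, 143--150.

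\bibitem{Ge} Geyer, C.J. (2012) Asymptotics of maximum likelihood without the
LLN or CLT or sample size going to infinity. arXiv:1206.4762.

\bibitem{Kh} Khinchin, A.Ya. (1933) {\sl Asymptotische Gesetze der
Wahrscheinlichkeitsrechnung.} Springer, Berlin.

\bibitem{Ku} Kutoyants, Yu.A. (2004) {\sl Statistical Inference for Ergodic
Diffusion Processes.} Springer, London.

\bibitem{IW} Isham, V. and Westcott, M. (1979) A self-correcting point process.
{\sl Stochastic Process. Appl.}, 8, 335--347.

\bibitem{Lus} Luschgy, H. (1993) On a singularity occurring in a self-correcting
point process model. {\sl Ann. Inst. Statist. Math.}, 45, 445--452.

\bibitem{OV} Ogata, Y. and Vere-Jones, D. (1984) Inference for earthquake
models: a self-correcting model. {\sl Stochastic Process. Appl.}, 17, 337--347.

\bibitem{Ph} Phillips, P.C.B. (1987) Towards a unified asymptotic theory for
autoregression. {\sl Biometrika}, 74, 535--547.

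\end{thebibliography}

\end{document}
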